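\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\zd}[1]{\llbracket #1\rrbracket_n}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

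\title[Multiplicative Laguerre polynomials with non-integer exponent]{Zero distribution of multiplicative Laguerre polynomials with non-integer exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zeros of the multiplicative Laguerre polynomials
\[
L_n^*(x;b,c)=(x\partial_x+b)^c(x-1)^n=\sum_{j=0}^n(-1)^{n-j}\binom nj (j+b)^cx^j
\]
are known to follow the free multiplicative Poisson law when $b/n\to\beta$, $c/n\to\gamma>0$ and $c$ is an integer. This holds in the positive case ($b$ real, $\beta\notin[-1,0]$) and in the unitary case ($\Re b=-n/2$). In both cases, we determine how far the integrality of $c$ can be relaxed. For real $c=c_n>0$, the limit theorem holds if and only if $\gamma\geq1$ or $\operatorname{dist}(c_n,\Z)^{1/n}\to0$. The same condition is necessary and sufficient for $(x\partial_x+b)^c$ to act as a free multiplicative convolution on all sequences of polynomials with nonnegative (respectively, unitary) zeros. If $\gamma<1$ and $\operatorname{dist}(c_n,\Z)^{1/n}\to\eee^{-r}>0$ (and $\Im b$ has a fixed sign), we identify a different limit with the same analytic moments: the atom of mass $1-\gamma$ at $1$ is swept onto a closed curve depending on $r$. A positive fraction of the zeros then leaves the half-line or the circle even if $(x-1)^n$ is replaced by any polynomial whose zeros are positive (respectively, unitary) and lie in a small fixed neighborhood of $1$. We also prove that, for $\Re b=-n/2$ and $c>0$, all zeros of $L_n^*(\cdot;b,c)$ are unitary if and only if $c\in\N$ or $c\geq n-2$.
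\end{abstract}

\maketitle

\section{Laguerre polynomials, non-integer parameters, and roots of polynomials}

\subsection{Introduction}
Kabluchko~\cite{K} proved limit theorems for the zeros of the multiplicative Hermite and Laguerre polynomials, on the positive half-line and on the unit circle. The limits are the free multiplicative normal and Poisson laws, and each of these families is a convolution semigroup in continuous time. For the polynomials, however, only the Hermite time is continuous. The Laguerre time $n\gamma$ is rounded to $\lfloor n\gamma\rfloor$.

We show that the rounding can be omitted exactly when $\gamma\geq1$. For $\gamma<1$, omitting it does not change the limit of any analytic moment, but it can move a fraction $1-\gamma$ of the zeros onto a closed curve in the complex plane. We describe this curve and the distribution of the zeros on it. One argument covers the positive and the unitary case.

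For a polynomial $P$ of degree $n$, let $\zd P$ be the probability measure giving mass $1/n$ to each zero, counted with multiplicity. We write $\|c\|=\operatorname{dist}(c,\Z)$ and $U_\mu(x)=\int\log|x-y|\,\mu(\dd y)$.

\subsection{The classical Laguerre polynomials}
The additive model for our results is due to Kuijlaars and McLaughlin~\cite[Theorem~1.2]{KM}. Suppose that $c_n/n\to\gamma\in(0,1)$ and $\|c_n\|^{1/n}\to\eee^{-r}$. If $r=\infty$, the zero distribution of $L_n^{(c_n-n)}(nx)$ tends to a Marchenko--Pastur law with an atom of mass $1-\gamma$ at $0$. If $r<\infty$, the atom is replaced by a measure on a loop around $0$.

Their proof is a Riemann--Hilbert analysis based on the orthogonality of the Laguerre polynomials, and their loops are trajectories of a rational quadratic differential. In the multiplicative setting the limiting Cauchy transform is transcendental, and we use a different method.

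\subsection{Integer powers of $x\partial_x+b$}\label{subsec:known}
Throughout, $b_n\in\C$ and $c_n>0$ satisfy
\begin{equation}\label{eq:regime}
b_n/n\to\beta\in\C,\qquad c_n/n\to\gamma\in(0,\infty),
\end{equation}
and we are in one of two cases.
\begin{itemize}
\item[(P)] The positive case: $b_n\in\R\setminus[-n,0]$ and $\beta\in\R\setminus[-1,0]$. We put $X=[0,\infty)$.
\item[(U)] The unitary case: $\Re b_n=-n/2$. We put $X=\{|x|=1\}$.
\end{itemize}
The free multiplicative Poisson law $\nu=\nu_{\beta,\gamma}$ is the probability measure on $X$ with $S$-transform $\exp(\gamma/(\beta+1+y))$. Its support is a compact subset of $X\setminus\{0\}$. By~\cite[Lemma~5.4]{K}, the function $\Sigma(x)=\int\frac{x}{x-y}\,\nu(\dd y)$ satisfies, for large $|x|$,
\begin{equation}\label{eq:implicit}
x=\frac{\Sigma(x)}{\Sigma(x)-1}\exp\Big(-\frac{\gamma}{\beta+\Sigma(x)}\Big).
\end{equation}

\begin{theorem}[Integer exponents; {\cite[Section~3]{K}}]\label{theo:known}
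Assume \eqref{eq:regime}, {\rm(P)} or {\rm(U)}, and $c_n\in\N$. Let $P_n$ have degree $n$ and all zeros in $X$, and let $\zd{P_n}$ converge weakly to a probability measure $\rho$. Then all zeros of $(x\partial_x+b_n)^{c_n}P_n$ lie in $X$, and their distribution converges weakly to $\rho\boxtimes\nu_{\beta,\gamma}$. In particular, $\zd{L_n^*(\cdot;b_n,c_n)}\to\nu_{\beta,\gamma}$.
\end{theorem}

The positive case goes back to~\cite{JKM}. Campbell and Jalowy~\cite[Theorems~2.9 and~2.10]{CJ} have since extended it to general classes of P\'olya--Schur operators. Those operators preserve real-rootedness on polynomials with positive zeros in every degree, which non-integer powers of $x\partial_x+b$ do not. For fixed $b>0$ and $c=n+\alpha$ with $\alpha>-1$, the polynomials $L_n^*$ are Sidi polynomials, whose zeros lie in $(0,1)$; see~\cite{SL,LS}. We know of no earlier result on the limiting zero distribution for non-integer exponents with $\gamma<1$, or on non-integer exponents in the unitary case.

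\section{Main results on non-integer exponents}

\subsection{Definition for real exponents}
For $c>0$ let $z^c=|z|^c\eee^{\ii c\arg z}$ with $\arg z\in(-\pi,\pi]$, and $0^c=0$. We define
\[
(x\partial_x+b)^c\sum_{j=0}^na_jx^j:=\sum_{j=0}^n(j+b)^ca_jx^j,\qquad L_n^*(x;b,c):=(x\partial_x+b)^c(x-1)^n .
\]
For $c=0$ the operator is the identity. In terms of the finite free convolution
\[
\sum_j a_jx^j\boxtimes_n\sum_j a_j'x^j=\sum_j(-1)^{n-j}\binom nj^{-1}a_ja_j'x^j,
\]
we have $(x\partial_x+b)^cP=P\boxtimes_nL_n^*(\cdot;b,c)$. If $b<-n$ or $\Im b<0$, then
\begin{equation}\label{eq:symmetry}
x^nL_n^*(1/x;b,c)=(-1)^n\eee^{\pm\ii\pi c}L_n^*(x;-n-b,c).
\end{equation}
Call $b$ \emph{normalized} if $b>0$ in case (P), or $\Im b\geq0$ in case (U). By~\eqref{eq:symmetry}, the zeros of $L_n^*$ for the remaining values of $b$ are obtained from the normalized case by the map $x\mapsto1/x$.

\subsection{Zeros in a fixed degree}

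\begin{theorem}[Positive and unitary zeros]\label{theo:finite}
Let $n\in\N$ and $c>0$.
\begin{itemize}
\item[(a)] The positive case: If $b\in\R\setminus[-n,0]$, then all zeros of $L_n^*(\cdot;b,c)$ are positive if and only if $c\in\N$ or $c\geq n-2$.
\item[(b)] The unitary case: If $\Re b=-n/2$, then all zeros of $L_n^*(\cdot;b,c)$ have modulus $1$ if and only if $c\in\N$ or $c\geq n-2$.
\end{itemize}
\end{theorem}

The main point is (b); sufficiency in (a) follows from the known biorthogonality of the Sidi polynomials. The same set of exponents is familiar from entrywise powers of positive semidefinite matrices~\cite{FH}.

\subsection{The asymptotic zero distribution for $\gamma<1$}
Let the $b_n$ be normalized. We use the coordinate $x=\eee^{\kappa u}$, where
\[
\kappa=1,\quad I=(-\infty,0)\quad\text{in case (P)},\qquad\qquad\kappa=-\ii,\quad I=(-2\pi,0)\quad\text{in case (U)}.
\]

\begin{proposition}[The limiting curves]\label{prop:curves}
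Let $0<\gamma<1$, and let $\beta>0$ or $\beta\in-\frac12+\ii[0,\infty)$.
\begin{itemize}
\item[(a)] The measure $\nu-(1-\gamma)\delta_1$ is the image under $u\mapsto\eee^{\kappa u}$ of a positive measure $\sigma$ whose support is an interval $[u_-,u_+]\subset I$. On this interval, the function
\[
H(u):=\Re(\kappa\beta u)+U_\nu(\eee^{\kappa u})+U_\sigma(u),\qquad u\in\C,
\]
takes a constant value $\ell\in\R$.
\item[(b)] For $0\leq r<\infty$, let $D_r$ be the component of $\{H<\ell-r\}$ containing $0$. Then $u\mapsto\eee^{\kappa u}$ maps $D_r$ conformally onto a Jordan domain $\Omega_r\ni1$, whose boundary has area zero and meets $X$ in exactly two points.
\end{itemize}
\end{proposition}

Let $\omega_r$ be the harmonic measure of $\Omega_r$ seen from $1$, and put
\[
\nu^{(r)}_{\beta,\gamma}:=\nu_{\beta,\gamma}-(1-\gamma)\delta_1+(1-\gamma)\omega_r.
\]
Since $\omega_r$ has no atoms, this probability measure gives mass $1-\gamma$ to $\C\setminus X$. Since $\int x^k\omega_r(\dd x)=1$ for $k\in\N$, it has the same analytic moments as $\nu_{\beta,\gamma}$.

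\begin{theorem}[Asymptotic zero distribution for non-integer exponents]\label{theo:loop}
Assume \eqref{eq:regime} and {\rm(P)} or {\rm(U)}, with normalized $b_n$. Suppose that $\gamma<1$ and $\|c_n\|^{1/n}\to\eee^{-r}$, where $0\leq r<\infty$. Then, weakly on $\C$,
\[
\zd{L_n^*(\cdot;b_n,c_n)}\to\nu_{\beta,\gamma}^{(r)}.
\]
More generally, $\zd{(x\partial_x+b_n)^{c_n}P_n}\to\nu^{(r)}_{\beta,\gamma}$ whenever $P_n$ has degree $n$ and its zeros lie in $X$ and tend to $1$ uniformly.
\end{theorem}

Zeros also leave $X$ when the initial distribution has no atom.

\begin{corollary}[Zeros in a fixed neighborhood of $1$]\label{cor:robust}
Let $b_n,c_n$ be as in Theorem~\ref{theo:loop}, and let $\eta>0$. There are $\delta>0$ and $n_0$ such that the following holds for $n\geq n_0$. If $P$ has degree $n$ and all its zeros lie in $X\cap\{|x-1|\leq\delta\}$, then at least $(1-\gamma-\eta)n$ zeros of $(x\partial_x+b_n)^{c_n}P$ are at distance more than $\delta$ from $X$.
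\end{corollary}

\begin{proof}
Otherwise there are counterexamples $P_{n_k}$ for $\delta=1/k$, with $n_k\uparrow\infty$. Put $P_n=(x-1)^n$ for the other $n$ and apply Theorem~\ref{theo:loop}. For small $d>0$, the open set $\{x:\operatorname{dist}(x,X)>d\}$ has $\nu^{(r)}_{\beta,\gamma}$-measure greater than $1-\gamma-\eta$. This contradicts the portmanteau theorem.
\end{proof}

\subsection{Real powers of $x\partial_x+b$}
We can now state the exact range of exponents for which the limit in Theorem~\ref{theo:known} is valid.

\begin{theorem}[Real powers and the asymptotic distribution of zeros]\label{theo:iff}
Assume \eqref{eq:regime} and {\rm(P)} or {\rm(U)}. The following are equivalent.
\begin{itemize}
\item[(i)] Whenever $P_n$ has degree $n$ and all zeros in $X$, and $\zd{P_n}$ converges weakly to a probability measure $\rho$, we have $\zd{(x\partial_x+b_n)^{c_n}P_n}\to\rho\boxtimes\nu_{\beta,\gamma}$ weakly on $\C$.
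\item[(ii)] $\zd{L_n^*(\cdot;b_n,c_n)}\to\nu_{\beta,\gamma}$ weakly on $\C$.
\item[(iii)] $\gamma\geq1$ or $\|c_n\|^{1/n}\to0$.
\end{itemize}
\end{theorem}

\begin{example}
Let $b_n=n\beta$ be normalized and $c_n=n\gamma$. If $\gamma\geq1$, the zero distribution of $L_n^*$ tends to $\nu_{\beta,\gamma}$. If $\gamma<1$, it never does, because $\|n\gamma\|+\|(n+1)\gamma\|\geq\|\gamma\|$. For almost every $\gamma\in(0,1)$, including all algebraic irrationals, $\|n\gamma\|^{1/n}\to1$ and the limit is $\nu^{(0)}_{\beta,\gamma}$. For rational $\gamma\in(0,1)$ there are exactly two limit points, $\nu_{\beta,\gamma}$ and $\nu^{(0)}_{\beta,\gamma}$.
\end{example}

\begin{remark}
In the setting of Corollary~\ref{cor:robust}, statement (i) fails for every $\rho$ supported close enough to $1$, however smooth, and for every sequence $P_n$ with zeros in $\supp\rho$. We do not identify the limit for a general $\rho$ when (iii) fails.
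\end{remark}

\section{Proof of Theorem~\ref{theo:finite}}

\subsection{Setup}\label{subsec:setup}
By~\eqref{eq:symmetry} we may assume that $b$ is normalized. Put $\lambda_j=\kappa(j+b)$ and $A=\kappa(b+n/2)$, so that $\Re\lambda_j\geq0$ and $A\geq0$. Let $\sh(u)=2\sinh(u/2)$ in case (P) and $\sh(u)=2\sin(u/2)$ in case (U). In both cases $(\log|\sh|)''=-1/\sh^2$ on the real line. Define
\[
g_c(u):=\kappa^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\lambda_j^c\eee^{\lambda_ju}=\kappa^{c-n}\eee^{\kappa bu}L_n^*(\eee^{\kappa u};b,c).
\]
Then $g_c'=g_{c+1}$ and
\[
g(u):=g_0(u)=\eee^{Au}\sh(u)^n .
\]
Each $g_c$ is real on $\R$; in case (U) this follows from $\bar\lambda_j=\lambda_{n-j}$. Integer exponents are covered by~\cite[Proposition~3.2]{K}.

\subsection{Necessity}
The number $g_s(0)/n!$ is the divided difference of $z^s$ at $\lambda_0,\dots,\lambda_n$. Write it as a Cauchy integral and collapse the contour onto the negative axis. For $0<s<n$ this gives
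\[
g_s(0)=(-1)^{n+1}\,n!\,\frac{\sin\pi s}{\pi}M(s),\qquad M(s):=\int_0^\infty\frac{y^s\,\dd y}{\prod_{j=0}^n(y+\lambda_j)} .
\]
The case $A=0$ follows by continuity. The denominator is positive, since the $\lambda_j$ are nonnegative or occur in conjugate pairs.

Let $c<n-2$ be a non-integer. The Cauchy--Schwarz inequality gives $M(c+1)^2<M(c)M(c+2)$, so $(\log|g_c|)''(0)>0$. If all zeros of $L_n^*$ were positive (respectively, unitary), then $|g_c(u)|=C\eee^{Au}\prod_j|\sh(u-v_j)|$ on $\R$, with real $v_j$. This would give $(\log|g_c|)''(0)<0$, a contradiction.

\subsection{Sufficiency in the positive case}\label{subsec:sidi}
We use biorthogonality as in~\cite{SL}. For integers $0\leq k<\min(n,c)$,
\[
\int_0^\infty g_c(-t)\,t^{c-k-1}\dd t=\Gamma(c-k)\,g_k(0)=0 .
\]
Hence $L_n^*(\cdot;b,c)$ has at least $\min(n,\lceil c\rceil)$ sign changes in $(0,1)$. If $c>n-1$, these are all its zeros. If $c>n-2$, at most one zero remains. It is real, and it is positive because the coefficients alternate in sign.

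\subsection{Sufficiency in the unitary case}
We prove a stronger statement, in which $b$ may leave the line $\Re b=-n/2$.

\begin{lemma}\label{lem:disk}
Let $n\in\N$, $c\geq0$ and $\Im b\geq0$.
\begin{itemize}
\item[(a)] If $\Re b=-n/2$ and $c\geq n-2$, all zeros of $L_n^*(\cdot;b,c)$ have modulus $1$.
\item[(b)] If $\Re b\geq-n/2$ and $c\geq n-1$, all zeros of $L_n^*(\cdot;b,c)$ have modulus at most $1$.
\end{itemize}
\end{lemma}

\begin{proof}
By continuity we may assume $\Im b>0$. For $n=1$ the only zero is $b^c/(b+1)^c$, and both claims hold. Let $n\geq2$ and assume (b) in degree $n-1$. Since
\[
\partial_xL_n^*(x;b,c)=nL_{n-1}^*(x;b+1,c),
\]
the critical points of $L_n^*(\cdot;b,c)$ lie in the closed unit disk whenever $\Re b\geq-n/2$ and $c\geq n-2$. If $\Re b=-n/2$, the polynomial is self-inversive. By Cohn's theorem~\cite{Cohn}, a self-inversive polynomial whose critical points lie in the closed unit disk has only unitary zeros. This proves (a).

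For (b), suppose that $x$ is a zero with $|x|>1$. It is simple, by what we have just seen. By the induction hypothesis, the zeros of $G=L_{n-1}^*(\cdot;b+1,c-1)$ lie in the closed unit disk. Comparing coefficients gives, for $L=L_n^*(x;b,c)$,
\[
b\,\partial_bL=c\,(L-nxG),\qquad x\,\partial_xL=nx\big(xG'+(b+1)G\big).
\]
Therefore the zero moves with $b$ according to
\[
\frac{\dd\log x}{\dd\log b}=\frac{c}{b+1+xG'(x)/G(x)} .
\]
The right-hand side has positive real part, since $\Re(xG'/G)\geq(n-1)/2$ for $|x|>1$. Replace $b$ by $tb$ and let $t$ increase from $1$. As long as $\Re(tb)\geq-n/2$, the zero stays simple and its modulus increases. If the ray reaches the line $\Re b=-n/2$, this contradicts (a). Otherwise $t\to\infty$ and all zeros tend to $1$, again a contradiction.
\end{proof}

Part (a) of the lemma completes the proof of Theorem~\ref{theo:finite}.

\section{Proof of Proposition~\ref{prop:curves} and Theorem~\ref{theo:loop}}

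\subsection{Setup}
We keep the notation of Section~\ref{subsec:setup}, with normalized $b=b_n$, $c=c_n$ and $\gamma<1$. Throughout, $n$ is large, and $C$ denotes constants independent of $n$. Put
\[
N=\lceil c\rceil<n,\qquad\Lambda=|n+b|^N,\qquad a=\lim_{n\to\infty}A/n,\qquad W(u)=\Re(\kappa\beta u)+U_\nu(\eee^{\kappa u}).
\]
For functions $f$ depending on $n$, we write $f\lesssim w$ on a set $S$ if
\[
\limsup_{n\to\infty}\frac1n\log\frac{|f(u_n)|}{\Lambda}\leq w(u)\qquad\text{whenever }S\ni u_n\to u\in S .
\]
If $S$ is compact and $w$ is finite and continuous, this bound is uniform on $S$. We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Principle of descent}~\cite[Section~I.6]{ST}. If finite measures $\mu_n$ on a fixed compact set converge weakly to $\mu$ and $z_n\to z$, then $\limsup U_{\mu_n}(z_n)\leq U_\mu(z)$. Off that compact set, $U_{\mu_n}\to U_\mu$ locally uniformly.
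\item[(F2)] \emph{Compactness}~\cite[Theorem~4.1.9]{Hor}. Let $w_n$ be subharmonic on a domain and locally uniformly bounded above. Then a subsequence tends to $-\infty$ locally uniformly, or converges in $\Lloc$ to a subharmonic $w$ with $\limsup w_n(z_n)\leq w(z)$ for $z_n\to z$. By the maximum principle, if $w_n\leq o(1)$ locally uniformly and $w_n(z_0)\geq-o(1)$ at one point, then $w_n\to0$ in $\Lloc$.
\item[(F3)] \emph{Grace--Walsh--Szeg\H o theorems}~\cite[Section~3.4]{RS}. Let $P=\prod_{j=1}^n(x-y_j)$, let $\deg F=n$, and let $B$ be a disk or a half-plane. If $B$ contains the zeros of $F$, then each zero of $P\boxtimes_nF$ lies in $y_jB$ for some $j$. If all $y_j\neq0$ and $B$ contains all the points $x/y_j$, then $(P\boxtimes_nF)(x)=y_1\cdots y_nF(\xi)$ for some $\xi\in B$.
\end{itemize}

\subsection{Plan of the proof}
Analytic moments do not distinguish the candidate limits, so we work with logarithmic potentials.
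\begin{itemize}
\item[(1)] We use orthogonality of $g_N$ to derive an equilibrium condition for $\sigma$.
\item[(2)] We deduce the shape of the domains $D_r$.
\item[(3)] We express $g_c$ through $g_N$ and its Cauchy transform, and bound it from above on the support of the proposed limit.
\item[(4)] We prove a matching lower bound at the single point $x=1$.
\item[(5)] We conclude by the maximum principle.
\end{itemize}

\subsection{The equilibrium condition}
We first confine the zeros for integer exponents. The proof is a barrier argument in the manner of~\cite{BSS}.

\begin{lemma}\label{lem:barrier}
For $b>0$ and $k\in\N_0$, the zeros of $L_n^*(\cdot;b,k)$ lie in $\big[\frac b{b+2n}\eee^{-2k/b},1\big]$.
\end{lemma}

\begin{proof}
The zeros $x_j$ are positive. They are at most $1$ because $g$ has nonnegative Taylor coefficients. To the left of the real zeros of $g_k$, the function
\[
\psi_k(u):=b-\frac{g_k'(u)}{g_k(u)}=\sum_j\frac{\eee^u}{x_j-\eee^u}
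\]
is increasing and convex. Put $t_k=\log\frac b{b+2n}-\frac{2k}b$. We claim that $g_k\neq0$ on $(-\infty,t_k]$ and $\psi_k(t_k)\leq b/2$. This holds for $k=0$. If it holds for $k$, then $g_{k+1}=(b-\psi_k)g_k\neq0$ on $(-\infty,t_k]$ and $\psi_{k+1}=\psi_k+\psi_k'/(b-\psi_k)$. By convexity,
\[
\psi_{k+1}(t_{k+1})\leq\psi_k(t_{k+1})+\tfrac2b\,\psi_k'(t_{k+1})\leq\psi_k(t_k)\leq b/2 .\qedhere
\]
\end{proof}

The function $g$ vanishes to order $n$ at the finite endpoints of $I$, and in case (P) it decays exponentially at $-\infty$. Integration by parts gives
\begin{equation}\label{eq:orth}
\int_Ig_N(v)\,v^k\,\dd v=0,\qquad0\leq k<N .
\end{equation}
Thus $g_N$ changes sign at $N$ points $v_1,\dots,v_N\in I$. With the zero of order $n-N$ at $0$, these account for all zeros of $L_n^*(\cdot;b,N)$. The $v_j$ stay in a fixed bounded set, by Lemma~\ref{lem:barrier} in case (P). Put
\[
Q(u)=\prod_{j=1}^N(u-v_j),\qquad Z=\int_I|g_NQ|\,\dd v,\qquad\ell_n=\frac1n\log\frac Z\Lambda .
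\]
The product $g_NQ$ has constant sign on $I$. By Theorem~\ref{theo:known} and (F1),
\begin{equation}\label{eq:gN}
g_N\lesssim W\quad\text{on }\C .
\end{equation}

\begin{lemma}\label{lem:equilibrium}
Proposition~\ref{prop:curves}(a) holds. Moreover, $\frac1n\sum_j\delta_{v_j}\to\sigma$, $\ell_n\to\ell$, $H\leq\ell$ on $I$, and $U_\sigma$ is continuous on $\C$.
\end{lemma}

\begin{proof}
Consider a subsequence along which $\frac1n\sum_j\delta_{v_j}$ converges to a measure $\sigma$ on $\bar I$ and $\ell_n\to\ell\in[-\infty,\infty]$. By Theorem~\ref{theo:known}, the image of $\sigma$ is $\nu-(1-\gamma)\delta_1$. Hence
\begin{equation}\label{eq:W}
W(u)=\mathrm{const}+a\Re u+(1-\gamma)\log|\sh(u)|+\int\log|\sh(u-v)|\,\sigma(\dd v).
\end{equation}
Let $H=W+U_\sigma$.

\smallskip\noindent\emph{Step 1: $H\leq\ell$ on $I$.}
Let $J\subset I$ be a compact interval. The average of $\frac1n\log|g_NQ/\Lambda|$ over $J$ tends to the average of $H$, because the logarithmic kernels become continuous after integration over $J$. By Jensen's inequality, this limit is at most $\ell$. In particular $\ell>-\infty$. The average of $\log|x+t|$ over $|t|\leq\delta$ is at least $\log|x|-1$. So, by dominated convergence, the averages of $H$ over $[v-\delta,v+\delta]$ tend to $H(v)$ as $\delta\to0$, whenever $H(v)$ is finite. This proves the claim.

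In case (P) we have $|g_N(v)Q(v)|\leq\Lambda\eee^{bv}(2|v|)^N$ for $v\leq-C$. Hence, in both cases, there is a fixed bounded interval $I_0\subset I$ with
\begin{equation}\label{eq:half}
\int_{I_0}|g_NQ|\,\dd v\geq Z/2 .
\end{equation}
With (F1), this also gives $\ell<\infty$.

\smallskip\noindent\emph{Step 2: $H\geq\ell$ on $\supp\sigma$.}
Let $v_0\in\supp\sigma$. Choose two zeros $v'<v''$ of $Q$ that tend to $v_0$, and put $\tilde Q(v)=Q(v)/((v-v')(v-v''))$. The product $g_N\tilde Q$ has one sign on $(v',v'')$ and the opposite sign on the rest of $I$. Its integral vanishes by~\eqref{eq:orth}. Therefore, by~\eqref{eq:half},
\[
Z\leq C\int_I|g_N\tilde Q|\,\dd v=2C\int_{v'}^{v''}|g_N\tilde Q|\,\dd v .
\]
Now~\eqref{eq:gN} and (F1), applied to $\tilde Q$, give $\ell\leq H(v_0)$.

\smallskip\noindent\emph{Step 3: The support.}
Since $\gamma<1$, we have $H=-\infty$ at the finite endpoints of $I$. So $\supp\sigma\subset I$, and $H=\ell$ there. It follows that $\sigma$ and $\ell$ are determined by $\nu$, and no subsequence is needed. By~\eqref{eq:W}, the function
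\[
\Psi:=W-U_\sigma=H-2U_\sigma
\]
is smooth on $I$. Thus the restriction of $U_\sigma$ to $\supp\sigma$ is continuous. By the continuity principle~\cite[Theorem~3.1.3]{Ran}, $U_\sigma$ is continuous on $\C$.

On an interior gap of $\supp\sigma$, the function $H$ would be strictly concave and equal to $\ell$ at both ends. This contradicts Step~1, so the support is an interval.
\end{proof}

In case (P), the condition $H=\ell$ couples the kernels $\log|u-v|$ and $\log|\eee^u-\eee^v|$. Equilibrium problems of this type occur in the work of Claeys and Wang~\cite{CW}.

\subsection{The domains $D_r$}
Put
\[
V=\ell-U_\sigma,\qquad h=W-V=H-\ell .
\]
The function $V$ is continuous, and $W$ is continuous apart from logarithmic poles at the zeros of $\sh$. Write $u=\xi+\ii y$. Then $V$ is strictly decreasing in $|y|$, and strictly decreasing in $\xi$ for $\xi\geq u_+$. By~\eqref{eq:W}, $W$ is strictly increasing in $|y|$, for $|y|\leq\pi$ in case (P) and for all $y$ in case (U). On real intervals free of their logarithmic masses, $W$ and $h$ are strictly concave.

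In the unitary case we must show that the loop does not run into the other end of the arc carrying $\nu$.

\begin{lemma}\label{lem:period}
In case {\rm(U)}, for all $u\in[u_-,u_+]$,
\[
W(u)+2\pi a=W(u+2\pi)\geq W(u_+)>V(u+2\pi).
\]
\end{lemma}

\begin{proof}
The equality follows from~\eqref{eq:W}, and the last inequality from $W(u_+)=V(u_+)$. Since $|\sh(v)|\leq|v|$, the function $\Psi$ is concave on $I$. Hence $W=(\ell+\Psi)/2$ is concave on $[u_-,u_+]$. As $a\geq0$, it remains to prove that $W(u_-+2\pi)\geq W(u_+)$.

Let $t(u)=1/\big(\kappa(\beta+\Sigma(\eee^{\kappa u}))\big)$. This function is meromorphic on the connected set $\C\setminus([u_-,u_+]+2\pi\Z)$. On $J=(u_+,u_-+2\pi)$ it is real and equals $1/W'$, and $t(0)=0$. Logarithmic differentiation of~\eqref{eq:implicit} and analytic continuation give
\[
t'(u)\,\phi(t(u))=1,\qquad\phi(t):=\frac1{(1-at)^2+t^2/4}-\gamma .
\]
The function $\phi$ has exactly two zeros $t_-<0<t_+$ and is positive between them. The equation shows that $t$ has no poles on $J$, because $\phi(\infty)\neq0$. It also shows that $t$ increases on $J$ with values in $(t_-,t_+)$.

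At the ends of $J$, $t$ tends to $t_-$ and $t_+$. Otherwise, inverting $u=\int_0^t\phi$ would extend $\Sigma$ analytically to a neighborhood of a point of $\supp\nu$, which is impossible. Since $W(u)-(1-\gamma)\log|u|$ is smooth at $0$, we obtain
\[
W(u_-+2\pi)-W(u_+)=\mathrm{p.v.}\!\int_J\frac{\dd u}{t(u)}=\mathrm{p.v.}\!\int_{t_-}^{t_+}\frac{\phi(t)}t\,\dd t .
\]
For $t\geq0$ we have $\phi(t)\geq\phi(-t)$. Hence $t_+\geq|t_-|$, and the last integral is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves}(b)]
On $[u_+,0)$ the function $h$ is strictly concave and $h\leq0=h(u_+)$. So $h$ and $W=h+V$ decrease strictly to $-\infty$ there.

Next, there is $u^*>0$ such that $h(u^*)=0$ and both $h$ and $W$ increase strictly on $(0,u^*]$. In case (P), both increase from $-\infty$ to $\infty$ on $(0,\infty)$. In case (U), both are concave on $(0,u_-+2\pi)$, and $h(u_-+2\pi)>0$ by Lemma~\ref{lem:period}. So $h$ has a unique zero $u^*$ in this interval and increases up to it. The function $W$ also increases up to $u^*$, by concavity and
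\[
W(u^*)=V(u^*)<V(u_+)=W(u_+)\leq W(u_-+2\pi).
\]

In case (U), $h\to\infty$ as $|y|\to\infty$. In case (P), $W(\xi+\ii\pi)=\beta\xi+U_\nu(-\eee^\xi)$ increases with $\xi$. So $h(\xi\pm\ii\pi)\geq h(u_++\ii\pi)>0$ for $\xi\geq u_+$.

Since $h$ is strictly increasing in $|y|$, it follows that
\[
D_r=\{\xi+\ii y:\xi\in J_r,\ |y|<y_r(\xi)\}.
\]
Here $J_r\subset(u_+,u^*)$ is an open interval containing $0$, and $y_r$ is continuous, positive on $J_r$ and zero at its ends. In case (P) we have $y_r<\pi$, and in case (U) we have $u^*-u_+<2\pi$. So $u\mapsto\eee^{\kappa u}$ is injective on $\overline{D_r}$, and all claims follow.
\end{proof}

For $u\in\partial D_r$, let $\Pi_u$ be the broken line from $0$ through $\Re u$ to $u$. The monotonicity just proved gives
\begin{equation}\label{eq:path}
W\leq W(u)\quad\text{on }\Pi_u .
\end{equation}

\subsection{The upper bound}
From now on $\|c\|^{1/n}\to\eee^{-r}>0$. Thus $\varepsilon:=N-c\in(0,1)$ and $|\sin\pi c|^{1/n}\to\eee^{-r}$. For $s\in\{c,N\}$ and $u\in\C\setminus(-\infty,0]$, define
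\[
K_s(u)=\Gamma(s+1)\int_Ig(v)(u-v)^{-s-1}\dd v .
\]
On $I$, we use the boundary values from the upper half-plane. Integrating by parts $N$ times, and using~\eqref{eq:orth} for the last equality, we get
\begin{align}
K_c(u)&=(-1)^N\Gamma(1-\varepsilon)\int_Ig_N(v)(u-v)^{\varepsilon-1}\dd v,\label{eq:Kc}\\
K_N(u)&=(-1)^N\int_I\frac{g_N(v)}{u-v}\,\dd v=\frac{(-1)^N}{Q(u)}\int_I\frac{g_N(v)Q(v)}{u-v}\,\dd v .\label{eq:KN}
\end{align}
In case (U), put
\[
\tilde K(u)=\sum_{l\geq1}q^lK_c(u+2\pi l),\qquad q=(-1)^n\eee^{-2\pi A}.
\]
In case (P), put $\tilde K=0$. Let $\mathbb H$ be the set of $u\neq0$ with $\Im u\geq0$ and $\Re u>\inf I$.

\begin{lemma}\label{lem:K}
On $\mathbb H$ we have $K_c\lesssim V$ and, in case {\rm(U)}, $\tilde K\lesssim V(\cdot+2\pi)-2\pi a$.
\end{lemma}

\begin{proof}
Let $u$ range over a compact subset of the open upper half-plane. For $t\geq0$, every factor of $|Q(u+\ii t)|$ increases with $t$ and grows linearly. So~\eqref{eq:KN} gives
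\[
|K_N(u+\ii t)|\leq\frac{CZ}{|Q(u)|(1+t)^2}.
\]
By the beta integral, $K_c(u)=\Gamma(\varepsilon)^{-1}\int_0^{\ii\infty}K_N(u+z)z^{\varepsilon-1}\dd z$. Since
\[
\frac1{\Gamma(\varepsilon)}\int_0^\infty\frac{t^{\varepsilon-1}}{(1+t)^2}\,\dd t=\Gamma(2-\varepsilon)\leq1,
\]
we obtain $|K_c(u)|\leq CZ/|Q(u)|$. Thus $K_c\lesssim V$ on the open upper half-plane.

Now let $u_0\in\mathbb H$ be real. The function $K_c$ continues analytically from above to a fixed disk around $u_0$; if $u_0\in I$, indent the path of integration downwards. On this disk $|K_c|\leq\Lambda\eee^{Cn}$, because $\Gamma(c+1)\leq\Lambda\eee^{Cn}$. Any subharmonic limit $w$ of $\frac1n\log|K_c/\Lambda|$ satisfies $w\leq V$ on the upper half-disk. The half-disk is not thin at $u_0$~\cite[Theorem~3.8.3]{Ran} and $V$ is continuous, so $w(u_0)\leq V(u_0)$. The first claim now follows from (F2).

In the series for $\tilde K$, the terms with $l>l_0\geq2$ contribute at most $\Lambda\eee^{Cn}(l_0-1)^{-c}$, by the definition of $K_c$. This is negligible for large fixed $l_0$. Each remaining term is $\lesssim V(u+2\pi l)-2\pi al\leq V(u+2\pi)-2\pi a$.
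\end{proof}

\begin{lemma}\label{lem:upper}
We have $g_c\lesssim W$ on $\partial D_r\cup[u_-,u_+]$.
\end{lemma}

\begin{proof}
For $\Re\lambda\geq0$ and $\lambda\neq0$, we have $\int_0^\infty\eee^{-\lambda t}t^{\varepsilon-1}\dd t=\Gamma(\varepsilon)\lambda^{-\varepsilon}$. The integral is improper if $\Re\lambda=0$. Therefore
\begin{equation}\label{eq:weyl}
g_c(u)=\frac1{\Gamma(\varepsilon)}\int_{-\infty}^ug_N(v)(u-v)^{\varepsilon-1}\dd v,\qquad u\in\R .
\end{equation}

\smallskip\noindent\emph{The loop.}
For $u>0$, split the integral at $0$, and in case (U) also at the points $-2\pi l$, where we use $g_N(v-2\pi)=qg_N(v)$. By~\eqref{eq:Kc} and the reflection formula for $\Gamma$,
\begin{equation}\label{eq:split}
g_c(u)=\frac1{\Gamma(\varepsilon)}\int_0^ug_N(v)(u-v)^{\varepsilon-1}\dd v-\frac{\sin\pi c}\pi\big(K_c(u)+\tilde K(u)\big).
\end{equation}
By analytic continuation, this holds on $\mathbb H$. By symmetry, it suffices to consider $u\in\partial D_r\cap\mathbb H$.

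Take the first integral along $\Pi_u$. We have $\int_{\Pi_u}|u-v|^{\varepsilon-1}|\dd v|\leq C/\varepsilon$, and $\varepsilon\Gamma(\varepsilon)$ is bounded below. So the first term is $\lesssim W$, by~\eqref{eq:gN} and~\eqref{eq:path}. By Lemma~\ref{lem:K} and $V(u+2\pi)\leq V(u)$, the second term is $\lesssim V-r$. On $\partial D_r$ we have $V-r=W$.

\smallskip\noindent\emph{The interval.}
Let $u\in[u_-,u_+]$. Let $Y_-$ and $Y_+$ be the integrals of $g_N(v)|u-v|^{\varepsilon-1}$ over $I\cap\{v<u\}$ and $I\cap\{v>u\}$. Both are real, so~\eqref{eq:Kc} gives
\[
|K_c(u)|=\Gamma(1-\varepsilon)\,\big|Y_--\eee^{\ii\pi\varepsilon}Y_+\big|\geq\Gamma(1-\varepsilon)\sin(\pi\varepsilon)\,|Y_-|=\frac{\pi|Y_-|}{\Gamma(\varepsilon)} .
\]
By~\eqref{eq:weyl}, $g_c(u)=Y_-/\Gamma(\varepsilon)-\pi^{-1}\sin(\pi c)\tilde K(u)$. Hence $\pi|g_c|\leq|K_c|+|\tilde K|$ on $[u_-,u_+]$. There $K_c\lesssim V=W$, and $\tilde K\lesssim W$ by Lemmas~\ref{lem:K} and~\ref{lem:period}.
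\end{proof}

\subsection{The lower bound at $x=1$}
Let $P_n(x)=\prod_{j=1}^n(x-\eee^{\kappa p_j})$, where the $p_j$ are real and $\max_j|p_j|\to0$. Define the monic polynomials
\[
F_n=\frac{L_n^*(\cdot;b,c)}{(n+b)^c},\qquad G_n=P_n\boxtimes_nF_n=\frac{(x\partial_x+b)^cP_n}{(n+b)^c}.
\]

\begin{lemma}\label{lem:lower}
We have $\liminf\frac1n\log|G_n(1)|\geq V(0)-r$.
\end{lemma}

\begin{proof}
Write $f(u):=\eee^{Au}\prod_j\sh(u-p_j)=\sum_j\alpha_j\eee^{\lambda_ju}$. Then $\Lambda|G_n(1)|=\eee^{o(n)}\big|\sum_j\alpha_j\lambda_j^c\big|$. Hankel's formula for $1/\Gamma$ gives, for fixed small $\delta>0$,
\[
\frac1{\Gamma(c+1)}\sum_j\alpha_j\lambda_j^c=\frac1{2\pi\ii}\int_{|v|=\delta}f(v)v^{-c-1}\dd v-\frac{\sin\pi c}\pi\int_{-\infty}^{-\delta}f(v)|v|^{-c-1}\dd v .
\]
Put $\Theta(v)=av+\log|\sh(v)|-\gamma\log|v|$ and $m=\max_I\Theta$. The maximum exists because $\Theta\to-\infty$ at both ends of $I$.

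The function $f$ has constant sign on $(-\infty,-\delta]$ in case (P), and on $[-2\pi+\delta,-\delta]$ in case (U). By Laplace's method, this range contributes a term of modulus $\eee^{n(m+o(1))}$ to the last integral. In case (U) the remaining range contributes exponentially less, since $\Theta(v-2\pi l)\leq\Theta(v)-\gamma\log(l+1)$ for $v\in I$ and $l\in\N$.

The integral over the circle is at most $(C\delta)^n\delta^{-c}$, with $C$ independent of $\delta$. As $\gamma<1$, this is exponentially smaller than $\eee^{n(m-r)}$ when $\delta$ is small. Hence
\[
\Lambda|G_n(1)|=N!\,\eee^{n(m-r+o(1))}.
\]

It remains to compare $m$ with $V(0)$. Since $N<n$, both the definition of $K_N$ and~\eqref{eq:KN} are valid at $u=0$. Laplace's method, \eqref{eq:half} and (F1) give
\[
N!\,\eee^{n(m+o(1))}=|K_N(0)|=\frac1{|Q(0)|}\int_I\frac{|g_NQ|}{|v|}\,\dd v\geq\frac Z{C|Q(0)|}\geq\Lambda\eee^{n(V(0)-o(1))}.\qedhere
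\]
\end{proof}

\subsection{Weak convergence}
Let $U^{(r)}$ be the potential of $\nu^{(r)}_{\beta,\gamma}$. The Green function of $D_r$ with pole at $0$ is $-(h+r)/(1-\gamma)$. Sweeping a unit mass onto the boundary adds the Green function to its potential~\cite[Section~II.4]{ST}. Therefore $U^{(r)}=U_\nu$ outside $\Omega_r$, and
\[
U^{(r)}(\eee^{\kappa u})=V(u)-r-\Re(\kappa\beta u),\qquad u\in D_r .
\]
In particular, $U^{(r)}$ is continuous on $\C$ and $U^{(r)}(1)=V(0)-r$.

Let $S$ be the union of $\partial\Omega_r$ and the arc $\{\eee^{\kappa u}:u\in[u_-,u_+]\}$. The arc meets $\overline{\Omega_r}$ at most in its endpoint $\eee^{\kappa u_+}$. So the complement of $S$ in the Riemann sphere $\hat\C$ has two components, one containing $1$ and the other containing $\infty$.

The function $\frac1n\log|F_n|-U^{(r)}$ is subharmonic on $\hat\C\setminus S$. By Lemma~\ref{lem:upper}, it is at most $o(1)$ uniformly on $S$, and hence everywhere. By (F3), $|G_n(x)|=\eee^{o(n)}|F_n(\xi)|$ for some $\xi$ with $|\xi-x|\leq o(1)|x|$, uniformly in $x$. Since $U^{(r)}$ is continuous and equals $\log|x|+o(1)$ at infinity,
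\[
w_n:=\frac1n\log|G_n|-U^{(r)}\leq o(1)\quad\text{uniformly on }\hat\C .
\]
We have $w_n(\infty)=0$, and $w_n(1)\geq-o(1)$ by Lemma~\ref{lem:lower}. By (F2), $w_n\to0$ in $\Lloc$ on both components of $\hat\C\setminus S$.

The set $S$ has area zero, so another application of (F2) gives $\frac1n\log|G_n|\to U^{(r)}$ in $\Lloc(\C)$. Taking Laplacians, we find that $\zd{G_n}\to\nu^{(r)}_{\beta,\gamma}$ vaguely. The limit is a probability measure, so the convergence is weak. This proves Theorem~\ref{theo:loop}.

\section{Proof of Theorem~\ref{theo:iff}}

\subsection{Setup}
Clearly (i) implies (ii). Suppose that (iii) fails. Then $\gamma<1$, and there is a subsequence along which $\|c_n\|^{1/n}$ has a positive limit and either all or none of the $b_n$ are normalized. By Theorem~\ref{theo:loop} and~\eqref{eq:symmetry}, the zero distributions converge along this subsequence to a measure with mass $1-\gamma$ outside $X$. So (ii) fails.

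It remains to show that (iii) implies (i). Let $N$ now be an integer nearest to $c=c_n$. Let $F_n$ and $R_n$ be the monic multiples of $L_n^*(\cdot;b_n,c)$ and $L_n^*(\cdot;b_n,N)$. In case (U), let $Y=X$. In case (P), let $Y\subset(0,\infty)$ be a compact interval containing the zeros of all $R_n$. It exists by Lemma~\ref{lem:barrier} and~\eqref{eq:symmetry}.

\subsection{Convergence of moments}

\begin{lemma}\label{lem:moments}
Let $b_n\in\C$ and $c_n>0$ satisfy~\eqref{eq:regime}, where $\beta>0$ or $\Re\beta=-1/2$. Then every analytic moment of $\zd{L_n^*(\cdot;b_n,c_n)}$ converges to the corresponding moment of $\nu_{\beta,\gamma}$.
\end{lemma}

\begin{proof}
For integer $c_n$, with $\gamma=0$ allowed, this is proved in~\cite[Proposition~5.3 and the lemmas following it]{K}. Fix $k$ and $T>\gamma$, and let $y_n(t)$ be the $k$-th moment for the exponent $nt$. By the integer case, $y_n$ is bounded on $[0,T]\cap n^{-1}\Z$, uniformly in $n$. It suffices to show that the $y_n$ are equicontinuous on $[0,T]$.

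By Newton's identities, $y_n(t)$ is a polynomial of degree at most $k$ in the quantities $(1-\frac j{n+b_n})^{nt}$, $1\leq j\leq k$. So it is a linear combination of boundedly many exponentials $\eee^{\theta t}$ with bounded $\theta$. It therefore solves a monic linear differential equation of fixed order, whose coefficients are constant in $t$ and bounded in $n$.

Suppose that the initial data at $t=0$ were unbounded. After division by their norms, a subsequence of the $y_n$ would converge locally uniformly to a nonzero solution of such an equation. This solution would vanish on $[0,T]$, which is impossible. Hence the initial data are bounded, and equicontinuity follows.
\end{proof}

\subsection{Comparison with an integer exponent}

\begin{lemma}\label{lem:compare}
If {\rm(iii)} holds, then $|F_n/R_n|\leq\eee^{o(n)}$ uniformly on compact subsets of $\hat\C\setminus Y$.
\end{lemma}

\begin{proof}
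By~\eqref{eq:symmetry} we may assume that $b=b_n$ is normalized. By the maximum principle, it suffices to consider compact subsets of $\C\setminus Y$. On such sets $\frac1n\log|R_n|\to U_\nu$ uniformly.

\smallskip\noindent\emph{The case $\|c\|^{1/n}\to0$.}
Each ratio $(j+b)^s/(n+b)^s$ is zero or has the form $\eee^{s\theta}$ with $\Re\theta\leq0$ and $|\Im\theta|\leq\pi$. Its derivative in $s\geq1$ is bounded by $\pi+1$. Thus $|F_n(x)-R_n(x)|\leq(\pi+1)\|c\|(1+|x|)^n$, and $F_n/R_n\to1$.

\smallskip\noindent\emph{The case $\gamma\geq1$.}
Put $d=\min(n,\lfloor c\rfloor)$ and $k=n-d=o(n)$. An $n$-th finite difference is a $k$-th difference of $d$-th differences, so
\begin{equation}\label{eq:pieces}
L_n^*(x;b,c)=\sum_{i=0}^k(-1)^{k-i}\binom kix^iL_d^*(x;b+i,c).
\end{equation}
Choose any $i=i_n\in\{0,\dots,k\}$ and let $E_n$ be the monic multiple of $L_d^*(\cdot;b+i,c)$. We claim that
\begin{equation}\label{eq:En}
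\limsup\frac1n\log|E_n(x_n)|\leq U_\nu(x)\qquad\text{whenever }x_n\to x .
\end{equation}

In case (P), the zeros of $E_n$ lie in $(0,1)$ by Section~\ref{subsec:sidi}, since $c\geq d$. By Lemma~\ref{lem:moments} their distribution tends to $\nu$, and (F1) gives~\eqref{eq:En}.

In case (U), suppose first that $i\geq k/2$. The zeros of $E_n$ lie in the closed unit disk, by Lemma~\ref{lem:disk}(b). Their product has modulus $|(b+i)/(b+i+d)|^c=\eee^{O(k)}=\eee^{o(n)}$. So every limit point of their distribution is carried by the unit circle, and it equals $\nu$ by Lemma~\ref{lem:moments}. Again (F1) applies.

If $i<k/2$, the zeros of $E_n$ are the points $1/\bar y$, where $y$ runs over the zeros for the index $k-i$. We have $|x-1/\bar y|=|1-x\bar y|/|y|$, and $|1-x\bar y|=|x-y|$ for $|y|=1$. So~\eqref{eq:En} follows from the previous case and the upper semicontinuity of $\log|1-x\bar y|$.

Finally, in~\eqref{eq:pieces} the binomial coefficients sum to $2^k=\eee^{o(n)}$, and $|d+b+i|^c=\eee^{o(n)}|n+b|^c$. As $i_n$ was arbitrary, $\frac1n\log|F_n|\leq U_\nu+o(1)$ on compact subsets of $\C\setminus Y$.
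\end{proof}

\subsection{Weak convergence}
Assume (iii), and let $P_n$ be as in (i). Put
\[
G_n=P_n\boxtimes_nF_n,\qquad B_n=P_n\boxtimes_nR_n,\qquad w_n=\frac1n\log\Big|\frac{G_n}{B_n}\Big| .
\]
By Theorem~\ref{theo:known}, the zeros of $B_n$ lie in $X$ and $\zd{B_n}\to\rho\boxtimes\nu$. In particular, $w_n$ is subharmonic off $X$.

Fix a small $\delta>0$. In case (U), let $B=\{|x|<1+\delta\}$. In case (P), let $B$ be the half-plane $\{\Im(\eee^{-\ii\delta}x)<0\}$ or its complex conjugate. Then $Y\subset B$. By Lemma~\ref{lem:compare}, $|F_n|\leq M_n|R_n|$ outside $B$, where $1\leq M_n=\eee^{o(n)}$.

For $|z|>M_n$, the polynomial $F_n-zR_n$ has degree $n$ and all its zeros in $B$. By (F3), the zeros of $G_n-zB_n$ lie in $B\cup\{0\}$. Hence $|G_n/B_n|\leq M_n$ outside $B\cup\{0\}$. As $\delta$ is arbitrary, $w_n\leq o(1)$ locally uniformly on $\C\setminus[0,\infty)$ in case (P), and on $\{1<|x|\leq\infty\}$ in case (U).

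\smallskip\noindent\emph{Positive case.}
The coefficients of $G_n$ are those of $B_n$ multiplied by the numbers $\big(\frac{j+b_n}{n+b_n}\big)^{c-N}\in[1/C,C]$, and they alternate in sign. So $w_n(-1)\to0$, and (F2) gives $w_n\to0$ in $\Lloc(\C\setminus X)$. Normalize $P_n$ by $|B_n(-1)|=1$. Then $|B_n(x)|$ and $|G_n(x)|$ are at most $C(1+|x|)^n$.

\smallskip\noindent\emph{Unitary case.}
We have $w_n(\infty)=0$. Both polynomials are self-inversive, so $w_n(1/\bar x)=w_n(x)$. Again (F2) gives $w_n\to0$ in $\Lloc(\C\setminus X)$. Take $P_n$ monic. Since $|j+b_n|\leq|n+b_n|$ for $0\leq j\leq n$, both $|B_n(x)|$ and $|G_n(x)|$ are at most $(1+|x|)^n$.

\smallskip
In both cases, the maxima of $|B_n|$ and $|G_n|$ on the unit circle are at least $1/C$. By (F2), the sequences $\frac1n\log|B_n|$ and $\frac1n\log|G_n|$ are relatively compact in $\Lloc(\C)$. As $X$ has area zero, $w_n\to0$ in $\Lloc(\C)$. Taking Laplacians gives $\zd{G_n}-\zd{B_n}\to0$ vaguely. Therefore $\zd{G_n}\to\rho\boxtimes\nu$ weakly, which is (i). This proves Theorem~\ref{theo:iff}.

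\begin{thebibliography}{99}
\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721.
\bibitem{CJ} A.~Campbell and J.~Jalowy, \emph{P\'olya--Schur problems and free probability}, arXiv:2605.31356.
\bibitem{CW} T.~Claeys and D.~Wang, \emph{Random matrices with equispaced external source}, Comm. Math. Phys. \textbf{328} (2014), 1023--1077.
\bibitem{Cohn} A.~Cohn, \emph{\"Uber die Anzahl der Wurzeln einer algebraischen Gleichung in einem Kreise}, Math. Z. \textbf{14} (1922), 110--148.
\bibitem{FH} C.~H. FitzGerald and R.~A. Horn, \emph{On fractional Hadamard powers of positive definite matrices}, J. Math. Anal. Appl. \textbf{61} (1977), 633--642.
\bibitem{Hor} L.~H\"ormander, \emph{The analysis of linear partial differential operators I}, 2nd ed., Springer, 1990.
\bibitem{JKM} J.~Jalowy, Z.~Kabluchko and A.~Marynych, \emph{Zeros and exponential profiles of polynomials II: Examples}, arXiv:2509.11248.
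\bibitem{K} Z.~Kabluchko, \emph{Zero distribution of multiplicative Hermite and Laguerre polynomials}, arXiv:2511.01456.
\bibitem{KM} A.~B.~J. Kuijlaars and K.~T-R McLaughlin, \emph{Asymptotic zero behavior of Laguerre polynomials with negative parameter}, Constr. Approx. \textbf{20} (2004), 497--523; arXiv:math/0205175.
\bibitem{LS} D.~S. Lubinsky and A.~Sidi, \emph{Strong asymptotics for polynomials biorthogonal to powers of $\log x$}, Analysis \textbf{14} (1994), 341--379.
\bibitem{RS} Q.~I. Rahman and G.~Schmeisser, \emph{Analytic theory of polynomials}, Oxford University Press, 2002.
\bibitem{Ran} T.~Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, 1995.
\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.
\bibitem{SL} A.~Sidi and D.~S. Lubinsky, \emph{On the zeros of some polynomials that arise in numerical quadrature and convergence acceleration}, SIAM J. Numer. Anal. \textbf{20} (1983), 400--405.
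\end{thebibliography}

\end{document}
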